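# Order-Preserving Moves without Pairwise Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Veksler and Samarabandu introduced order-preserving moves for the five-part labeling model on a 4-connected grid. We give a short proof of their main results: from a labeling with a nonempty center, these moves strictly contain the expansions on the four outer labels, and the best move is found by one minimum cut with two nodes per pixel. The proof rests on one identity. On labelings that obey the ordering constraints, the smoothness term is a sum of single-pixel terms. The graph therefore needs no finite edges between pixels, and the smoothness weights may have either sign. We also treat labelings without a center, for which two of the original claims need correction. For an image with $N$ pixels, the same identity gives the best move in $O(N)$ operations and recovers the known $O(N^{3/2})$ bound for global minimization.**

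***Index Terms*— Energy minimization, graph cuts, ordering constraints, reparametrization, minimum closure.**

## I. Introduction

A pixel labeling energy combines data terms with smoothness terms, and is often minimized by $\alpha$-expansion [1]. Ordering constraints forbid certain labels from lying above or beside certain others, and they can trap expansion in poor local minima. Liu, Veksler and Samarabandu [2] studied a model with five parts: "left", "right", "top", "bottom" and "center". They designed larger moves for it, called *order-preserving*, and showed that the optimal such move is a minimum cut.

There are two arguments for this in [2]. One checks submodularity, a step left to the reader, and invokes the general reduction of [3]. The other is an explicit graph. It has five cases for horizontal neighbors. For vertical neighbors it encodes a convex penalty of high degree by the method of [4], with correctness deferred to [5].

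Later work replaced cuts by dynamic programming. Felzenszwalb and Veksler [6] solve the more general tiered labeling problem. They take whole columns as states and accelerate the transitions by decoupling the pairwise costs between columns. Bai *et al.* [7] minimize the five-part energy in $O(N^{3/2})$ time and $O(N)$ memory.

We show that in this model the pairwise costs can be removed before any optimization begins. When the labels are viewed as vectors, every finite smoothness cost is a difference of two single-pixel terms. An optimal move is then a cheapest set closed under a few implications. No submodularity test, convex penalty or column transition is needed. This simplification is specific to the five-part costs and does not cover the general costs of [6].

The tools are standard. Moving cost from edges to pixels is reparametrization [8]. Shifting a weight along a hard constraint is used for particular edges in [2, Sec. VI], and a related device appears in [9]. The reduction from closed sets to cuts is Picard's [10], and it was applied to ordered surfaces in [11]. Two nested binary variables per pixel are used in [2]–[4]. Our contribution is the observation that the *entire* smoothness term disappears, and the proof that results.

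Sec. II removes the smoothness term. Sec. III defines the moves and states the main theorem, whose proof is completed in Sec. IV. Sec. V, which that proof does not use, handles labelings without a center and global minimization.

## II. The Five-Part Energy

The image has $m$ columns, $n$ rows and $N=mn$ pixels $p=(x,y)$, with $y$ increasing downward. The labels are $L,R,T,B,C$. A labeling $f$ has energy

$$E(f)=\sum_p D_p(f_p)+\sum_{\{p,q\}}V_{pq}(f_p,f_q),$$

where the $D_p$ are real and the second sum runs over horizontal and vertical neighbors. Equal labels cost $0$. The pairs in Table I cost $w_{pq}=w_{qp}$, and all other pairs cost $\infty$. In [2] the weights are positive. Here they are arbitrary reals.

**TABLE I. Allowed pairs of distinct labels**

| Neighbors | Pairs |
|---|---|
| (left, right) | $(L,X)$ and $(X,R)$, for $X\in\{T,C,B\}$ |
| (upper, lower) | $(T,Y)$ and $(Y,B)$, for $Y\in\{L,C,R\}$ |

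Call $f$ *feasible* if $E(f)$ is finite. Equivalently,

$$\begin{aligned}&\text{each row is a word } L^iX^jR^k \text{ in which } LR \text{ does not occur},\\ &\text{each column is a word } T^iY^jB^k \text{ in which } TB \text{ does not occur},\end{aligned}\tag{1}$$

with $X,Y$ as in the table and $i,j,k\ge0$.

Identify each label with the direction it names:

$$L=(-1,0),\quad R=(1,0),\quad T=(0,-1),\quad B=(0,1),\quad C=(0,0).$$

Table I then reads as follows.

$$\text{Distinct labels } a,b \text{ are allowed at neighbors } p,q \iff \langle b-a,\,q-p\rangle=1.\tag{2}$$

Reflections and transposition, applied to both pixels and labels, preserve this rule. We use these symmetries freely.

*Lemma 1:* Put $c_p(a)=D_p(a)+\sum_{q}w_{pq}\langle a,\,p-q\rangle$, where $q$ runs over the neighbors of $p$. Then every feasible $f$ satisfies

$$E(f)=\sum_p c_p(f_p).$$

*Proof:* By (2), whether or not $f_p=f_q$,

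$$V_{pq}(f_p,f_q)=w_{pq}\langle f_q-f_p,\,q-p\rangle=w_{pq}\langle f_p,\,p-q\rangle+w_{pq}\langle f_q,\,q-p\rangle .$$

Sum over all pairs of neighbors. ∎

For example, $c_p(T)$ is $D_p(T)$ plus the weight of the edge below $p$ minus the weight of the edge above it.

## III. Order-Preserving Moves

### A. Definition

A *template* is a word $\mu=L^iC^jR^k$ of length $m$ in which $LR$ does not occur. Write $\mu_p$ for its letter in the column of $p$, and set

$$M(\mu)=\{\,g \text{ feasible}: g_p\in\{T,\mu_p,B\}\text{ for all }p\,\}.$$

Let $f$ be feasible and contain $C$. By (1), a row of $f$ that contains $C$ is a template $\mu$, and no column contains two different labels from $\{L,C,R\}$. Hence

$$f\in M(\mu).\tag{3}$$

In particular, every row containing $C$ equals $\mu$, so the center region is a rectangle.

The *vertical moves* from $f$ are the members of $M(\mu)$. This is the definition in [2]. The *three-label moves*, which [2] uses when there is no center, are the members of $M(L^m)$ and $M(R^m)$. *Horizontal moves* are defined by transposition. An *$\alpha$-expansion* from $f$ is a feasible $g$ with $g_p\in\{f_p,\alpha\}$ for all $p$.

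### B. Properties

The following theorem collects the results of [2, Secs. III-D and IV].

*Theorem 1:* In (a) and (b), let $f$ be a feasible labeling that contains $C$.

- (a) The $T$-expansions and the $B$-expansions from $f$ each form a proper subset of the vertical moves from $f$. The same holds for $L$, $R$ and horizontal moves. There are at most $(m+n)^2/4$ $C$-expansions, which is $N$ for a square image.
- (b) An optimal vertical or horizontal move from $f$ is given by one minimum cut in a graph with $2N+2$ nodes and $O(N)$ edges. So is an optimal three-label move.
- (c) If some global minimizer of $E$ contains $C$, then a global minimizer is found by computing $m(m+1)/2$ optimal vertical moves, or $n(n+1)/2$ optimal horizontal moves.

The assumptions on $C$ cannot simply be dropped; see Sec. V-A.

*Proof of (a) and (c):* The set $M(\mu)$ permits $T$ at every pixel, and by (3) it permits $f_p$ at $p$. So it contains every $T$-expansion. It also contains the constant labeling $B$, which is not a $T$-expansion because $f$ contains $C$. The other three inclusions follow by symmetry.

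A $C$-expansion is determined by its center rectangle. If $(x,y)$ is the upper left pixel of that rectangle, then in $f$ all pixels above $(x,y)$ are $T$ and all pixels to its left are $L$. Two such corners $(x,y)$ and $(x',y')$ cannot have $x<x'$ and $y>y'$, since $(x,y')$ would be both $T$ and $L$. So the corner is determined by $x+y$, and the same holds for the lower right corner. Fix a center pixel of $f$, with coordinate sum $d$. The two corners have sums in $[2,d]$ and $[d,m+n]$, which leaves at most $(d-1)(m+n-d+1)\le(m+n)^2/4$ choices.

For (c), by (3) the minimizer lies in $M(\mu)$ for one of the $m(m+1)/2$ templates containing $C$. Optimize over each of these sets and keep the best result. ∎

## IV. Computing the Optimal Move

We prove Theorem 1(b) by minimizing $E$ over $M(\mu)$ for an arbitrary template $\mu$.

### A. Moves as Closed Sets

Take two nodes $p_1,p_2$ for each pixel. Encode a labeling $g$ with $g_p\in\{T,\mu_p,B\}$ by the set

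$$S=\{p_1: g_p=T\}\cup\{p_2: g_p\ne B\}.$$

Add the following directed edges:

1. $p_1\to p_2$, for every pixel $p$.
2. $q_1\to p_1$, $q_2\to p_2$ and $p_1\to q_2$, whenever $q$ is directly below $p$.
3. $p_1\to q_1$ and $q_2\to p_2$, for every ordered pair $(p,q)$ of horizontal neighbors with $\mu_q\ne q-p$.

A set of nodes is *closed* if no edge leaves it.

*Lemma 2:* The closed sets are exactly the encodings of the members of $M(\mu)$.

*Proof:* Rule 1 says that $S$ encodes a labeling $g$.

Rule 2 says that only $T$ lies directly above $T$, only $B$ lies directly below $B$, and $T$ is not directly above $B$. These are exactly the vertical constraints on the labels $T,\mu_p,B$.

Rule 3 says that if $\mu_q\neq q-p$ and $g_p\in\{T,B\}$, then $g_q=g_p$. This is necessary because, by (2), a horizontal neighbor $q$ of a pixel $p$ labeled $T$ or $B$ must have the label $g_p$ or the label $q-p$.

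To see that it is sufficient, take horizontal neighbors with different labels. If both carry their template letters, the pair is allowed. Otherwise, say $g_p\in\{T,B\}$. Rule 3 forces $\mu_q=q-p$. Since $LR$ does not occur in $\mu$, we have $\mu_p\ne p-q$, so rule 3 applies to $(q,p)$ and gives $g_q\notin\{T,B\}$. Thus $g_q=\mu_q=q-p$, which is allowed. ∎

### B. The Cut

*Proof of Theorem 1(b):* Give the nodes the weights

$$\omega(p_1)=c_p(T)-c_p(\mu_p),\qquad \omega(p_2)=c_p(\mu_p)-c_p(B).$$

By Lemma 1, every $g\in M(\mu)$ has $E(g)=\sum_p c_p(B)+\sum_{u\in S}\omega(u)$. By Lemma 2, we therefore need a closed set of least weight.

Following [10], give all the edges above infinite capacity and add terminals $s,t$. For each node $u$, add an edge $u\to t$ of capacity $\omega(u)$ if $\omega(u)>0$, and an edge $s\to u$ of capacity $-\omega(u)$ if $\omega(u)<0$. The cut with source side $S\cup\{s\}$ is finite exactly when $S$ is closed. Its capacity is then

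$$\sum_{u\in S}\omega(u)+\sum_{u:\,\omega(u)<0}|\omega(u)|.$$

The last sum does not depend on $S$, so a minimum cut gives an optimal move. ∎

## V. Missing Centers and Global Minimization

### A. Two Corrections

Proposition 1 of [2] also asserts that $T$-expansions are vertical moves when $f$ has no center. With three-label moves this is false. The one-row labeling $LLTR$ expands to $LTTR$, which lies in neither $M(L^4)$ nor $M(R^4)$.

The argument for exact minimization in [2] assumes that the optimum has a center. However, the two *pinwheels*

$$\begin{matrix}L&T\\B&R\end{matrix}\qquad\qquad\begin{matrix}T&R\\L&B\end{matrix}$$

are feasible, and neither is a vertical or a horizontal move from any labeling. Suitable data terms make either one the unique optimum of a $2\times2$ image.

To repair the first claim, let a move from a labeling without $C$ be *any* feasible labeling without $C$. This includes the three-label moves and all expansions on $L,R,T,B$. Part (b) below computes the best such move, and part (c) gives exact minimization with no assumption on the center.

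*Theorem 2:* Counting arithmetic operations and comparisons, and using $O(N)$ memory, one can find

- (a) an optimal vertical or horizontal move from a feasible labeling that contains $C$, in $O(N)$ operations;
- (b) an optimal labeling among those without $C$, in $O(N)$ operations;
- (c) a global minimizer of $E$, in $O(N\min(m,n))\subseteq O(N^{3/2})$ operations.

The bound in (c) is due to [6], [7], and splitting the image around the center into corner problems follows the approach of [7]. With Lemma 1, no boundary costs have to be tracked within or between the pieces.

### B. Crosses

A *core* is either a pinwheel placed in the image or a rectangle $I\times J$ labeled $C$. Here $I\subseteq\{0,\dots,m+1\}$ and $J\subseteq\{0,\dots,n+1\}$ are nonempty intervals, so the rectangle may lie outside the image.

A core extends to a *cross* in $\mathbb Z^2$ with four arms. For a rectangle, continue its four sides outward with the labels $T,B,L,R$. For a pinwheel, continue each of its pixels as a ray in the direction of its label.

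The rest of the plane consists of four mutually nonadjacent quadrants. Each meets the image in a *corner block*, possibly empty. A labeling *fits* the cross if it agrees with the cross inside the image and uses in each corner block only the labels of the two bordering arms.

*Lemma 3:* A feasible labeling that contains $C$ fits the cross of its center rectangle. A feasible labeling without $C$ fits a cross whose core is a pinwheel or a single point outside the image.

*Proof:* Suppose $f$ contains a center rectangle or a pinwheel, and take it as the core. By (1), $f$ agrees with the arms. A pixel of the upper left block has a $T$ to its right, so it is $L$ or $T$. The other blocks are symmetric.

If column $x$ is all $T$, the same reasoning applies with the core $\{(x,n+1)\}$. A column of $B$'s, a row of $L$'s and a row of $R$'s are symmetric.

Now suppose $f$ has no $C$ and no such row or column. We find a pinwheel. By (1), every column contains $L$ or $R$. The first column has no $R$ and the last has no $L$. So some column $x$ contains $L$ while column $x+1$ contains $R$. These two runs occupy disjoint intervals of rows. By reflection, assume that the $L$-run is higher, and let it end in row $y$. Then $(x,y+1)$ is $B$ and $(x+1,y)$ is $T$. The pixel $(x+1,y+1)$ is directly right of a $B$ and directly below a $T$, so it is $R$. ∎

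### C. Optimizing over Crosses

*Proof of Theorem 2:* All neighboring pairs inside a cross are allowed. So are all pairs between an arm and a corner block: for the upper left block, both $L$ and $T$ may stand left of $T$ or above $L$. By Lemma 1, the four blocks can thus be optimized independently, using only the costs $c_p$.

Let $Q(x,y)$ be the least total cost of a feasible $\{L,T\}$-labeling of $[1,x]\times[1,y]$, with $Q=0$ for an empty block. If the pixel $(x,y)$ is $T$, so is its whole column in the block. If it is $L$, so is its whole row. Conversely, such a column or row can be appended to any feasible $\{L,T\}$-block. Hence

$$Q(x,y)=\min\Big\{Q(x-1,y)+\sum_{j\le y}c_{(x,j)}(T),\;\; Q(x,y-1)+\sum_{i\le x}c_{(i,y)}(L)\Big\}.$$

With two-dimensional prefix sums of the costs, this table and its analogues for the other three corners take $O(N)$ operations. The *value* of a cross, meaning the least energy of a labeling that fits it, is then a sum of four table entries and at most five rectangle sums. It takes $O(1)$ operations to evaluate, and a labeling attaining it is recovered in $O(N)$ operations by backtracking.

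(a) Let $I$ be the set of center columns of the template $\mu$. Every feasible labeling that fits a cross with core $I\times J$ lies in $M(\mu)$. Conversely, let $g\in M(\mu)$. If $g$ contains $C$, its center rectangle has the form $I\times J$ and Lemma 3 applies. If not, the columns in $I$ are all $T$ or all $B$, and $g$ fits the cross with $J=\{n+1\}$ or $J=\{0\}$.

It remains to choose $J=[y_1,y_2]$. The upper arm and the two upper blocks depend only on $y_1$, and the lower ones only on $y_2$. The rows in $J$ cost $H(y_2)-H(y_1-1)$, where $H(y)$ is the cost of labeling all image rows up to $y$ by $\mu$. So the value has the form $\Phi(y_1)+\Psi(y_2)$. One scan over $y_2$, keeping the minimum of $\Phi(y_1)$ over $y_1\le y_2$, finds the best $J$ in $O(n)$ operations. This is the usual maximum-subarray scan [12].

(b) There are $O(N)$ cores that are pinwheels or single points outside the image. Labelings that fit them contain no $C$, and by Lemma 3 every feasible labeling without $C$ fits one of them. Take the core of least value.

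(c) Transpose if necessary so that $m\le n$. Run the scan in (a) for all $m(m+1)/2$ intervals $I\subseteq[1,m]$, reusing the tables, and compare the best value with that from (b). By (3), this covers every feasible labeling. The total is $O(m^2n)$ operations. ∎

## VI. Conclusions

Under the five-part ordering constraints, the smoothness term is a data term in another form. The optimal order-preserving move is therefore a minimum-weight closed set, and its graph can be read directly from the constraints. The same fact gives exact minimization by a two-term recurrence and a scan, including for labelings that have no center.

## References

[1] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 23, no. 11, pp. 1222–1239, 2001.

[2] X. Liu, O. Veksler, and J. Samarabandu, "Order-preserving moves for graph-cut-based optimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, no. 7, 2010.

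[3] D. Schlesinger and B. Flach, "Transforming an arbitrary minsum problem into a binary one," Dresden University of Technology, Tech. Rep. TUD-FI06-01, 2006.

[4] H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, pp. 1333–1336, 2003.

[5] O. Veksler, "Graph cut based optimization for MRFs with truncated convex priors," in *Conf. Computer Vision and Pattern Recognition*, 2007.

[6] P. F. Felzenszwalb and O. Veksler, "Tiered scene labeling with dynamic programming," in *Conf. Computer Vision and Pattern Recognition*, 2010.

[7] J. Bai, Q. Song, O. Veksler, and X. Wu, "Fast dynamic programming for labeling problems with ordering constraints," in *Conf. Computer Vision and Pattern Recognition*, 2012, pp. 1728–1735.

[8] T. Werner, "A linear programming approach to max-sum problem: A review," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, no. 7, 2007.

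[9] O. Veksler, "Star shape prior for graph-cut image segmentation," in *European Conf. Computer Vision*, 2008.

[10] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, no. 11, pp. 1268–1272, 1976.

[11] K. Li, X. Wu, D. Z. Chen, and M. Sonka, "Optimal surface segmentation in volumetric images: A graph-theoretic approach," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 28, no. 1, 2006.

[12] J. Bentley, "Programming pearls: Algorithm design techniques," *Comm. ACM*, vol. 27, no. 9, 1984.
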